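\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mr}{\mathcal{M}_r}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}{\begin{trivlist}\item[]{\emph{Proof.}}}{\hfill$\Box$\end{trivlist}}

\begin{document}
\title{On the Largest Number of Solutions\\ of a Low Rank Matrix Completion Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Since [Cand\`es and Recht, 2009\cite{CR09}], research on matrix completion has concentrated on conditions under which a few entries determine a low rank matrix. Much less is known about how many candidates those entries can leave. Let $\Mr$ be the manifold of complex $n\times n$ matrices of rank $r$, where $1\le r<n$. Its dimension is $d=2nr-r^2$, and we call $c=n-r$ the corank. Given the entries $M_\Omega$ of a generic $M\in\Mr$ in a set $\Omega$ of positions, a completion is a matrix $X\in\overline{\Mr}$ with $X_\Omega=M_\Omega$. In their study of the alternating projection method, [Lai and Varghese, 2017\cite{LV17}] showed that the number of completions, when finite, is at most the degree of $\overline{\Mr}$:
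\begin{equation}\label{degree}
D(n,r)=\prod_{i=0}^{c-1}\frac{\binom{n+i}{r}}{\binom{r+i}{r}}
=\prod_{i,j=1}^{c}\Bigl(1+\frac{r}{i+j-1}\Bigr).
\end{equation}
The degree counts the solutions of $d$ generic linear equations, and entries are very special linear functions. For instance, when $r=1$ a finite set of completions has one element, while $D(n,1)=\binom{2n-2}{n-1}$. We therefore ask: \emph{what is the largest finite number $N(n,r)$ of completions over all $\Omega$, and when is the degree a good estimate of it?}

That the number of completions of a generic $M$ depends only on $\Omega$ was shown in [Kir\'aly, Theran, and Tomioka, 2015\cite{KTT15}]. For criteria that it be finite or equal to one, see [Pimentel-Alarc\'on, Boston, and Nowak, 2016\cite{PBN16}], [Tsakiris, 2020\cite{T20}] and [Nicklasson and Tsakiris, 2025\cite{NT25}]. The first two pass to a Grassmannian, as we do in Lemma~\ref{kostka}. Real and complex completions are compared in [Bernstein, Blekherman, and Sinn, 2020\cite{BBS20}] and [Dressler and Krone, 2020\cite{DK20}]. The analogue of (\ref{degree}) for rigid graphs is due to [Borcea and Streinu, 2004\cite{BS04}]. We know of no earlier work on the size of $N(n,r)$.

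The answer has two parts. If $n\ge c^2$, then $N(n,r)$ does not depend on $n$. It equals the number of standard Young tableaux on a $c\times c$ square,
$$
f_c=\frac{(c^2)!}{\prod_{i,j=1}^c(i+j-1)}=1,\ 2,\ 42,\ 24024,\ \dots,
$$
and all of these completions can be real. If $n<c^2$, then
$$
N(n,r)=D(n,r)^{1-o(1)}\quad\hbox{as } r\to\infty,\ \hbox{uniformly in } n.
$$
The condition $r\to\infty$ cannot be dropped.

The hardest case is that of $r$ and $c$ both proportional to $n$, where we have no formula for the number of completions. There we rescale the entries of $\Mr$, one sparse set at a time, until its tangent spaces are close to coordinate subspaces. This plan is inspired by channel polarization [Ar\i kan, 2009\cite{A09}].

In \S2 we treat small corank by Schubert calculus. In \S3 we treat corank proportional to $n$. The two are combined in \S4, and \S5 lists what remains open.

\section{The Number of Completions When the Corank Is Small}
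If $\Omega$ leaves finitely many completions of a generic $M$, then so does some subset of $\Omega$ with $d$ elements, and this subset leaves at least as many. So we assume $|\Omega|=d$, that is, $c^2$ entries are missing. Let $\nu(\Omega)$ be the number of completions of generic data ${\bf x}\in\C^\Omega$, possibly zero. Then $N(n,r)=\max_\Omega\nu(\Omega)$. A proper subvariety of $\overline{\Mr}$ has dimension less than $d$, and hence
\begin{equation}\label{generic}
\hbox{no $r\times r$ minor of a completion of generic data vanishes.}
\end{equation}
The facts on Schur functions $s_\lambda$, Kostka numbers $K_{\lambda,m}$ and Schubert classes $\sigma_\lambda$ used below are standard (cf. \cite{F97}). Two elementary lemmas come first.

\begin{lemma}\label{glue}
$N(n+1,r)\ge N(n,r)$ and $N(n_1+n_2,r)\ge N(n_1,r)N(n_2,r)$.
\end{lemma}
\begin{proof}
By (\ref{generic}), a new row or column with $r$ prescribed entries extends each completion in exactly one way. For the second claim, put optimal patterns in the two diagonal blocks, and observe one $r\times r$ submatrix of the upper right block. The rank $r$ matrices with diagonal blocks $U_1V_1^\top$ and $U_2V_2^\top$ have off-diagonal blocks $U_1gV_2^\top$ and $U_2g^{-1}V_1^\top$, with $g\in GL(r)$. By (\ref{generic}), the observed submatrix selects exactly one $g$.
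\end{proof}

\begin{lemma}\label{size}
\begin{enumerate}
\item[(a)] $\log f_c=c^2\log c+O(c^2)$. If $c\le n/2$, then $\log D(n,r)=c^2\log(n/c)+O(c^2)$.
\item[(b)] $\log D(n,r)=(1+o(1))\,rn\log4$ as $r/n\to0$.
\item[(c)] $\log D(n,r)\ge c^2\log(1+\frac r{2c})$ and $\log D(n+1,r)\le\log D(n,r)+2r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use $\prod_{i,j\le c}(i+j-1)=c^{c^2}e^{O(c^2)}$. For (b), the sum $\sum_{i,j\le c}(i+j-1)^{-1}$ is asymptotic to $c\log4$. The terms with $i+j\le\epsilon n$ contribute at most $\epsilon n$ to it, and in the other factors of (\ref{degree}) we have $\log(1+x)\sim x$. Part (c) is immediate from (\ref{degree}).
\end{proof}

\subsection{The Exact Maximum When $n\ge c^2$}
\begin{lemma}\label{kostka}
If $m_i$ entries of row $i$ are missing, then
$$
\nu(\Omega)\le K_{(c^c),(m_1,\dots,m_n)}\le\binom{2r-1}{r}^n.
$$
\end{lemma}
\begin{proof}
If some $m_i>c$, the first two quantities vanish, so let all $m_i\le c$. Let $W_i\subset\C^n$ be spanned by the $i$th row of the data, filled with zeros, and by the unit vectors of its missing positions. The variety
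$$
S_i=\{U\in\Gr(r,n)\mid U\cap W_i\ne0\}
$$
has class $\sigma_{k_i}$, where $k_i=c-m_i$ and $\sum k_i=rc$.

Suppose no Pl\"ucker coordinate of $U$ vanishes. Then no nonzero vector of $U$ has $r$ zeros. So $U\in S_i$ exactly when $U$ contains a vector, necessarily unique, which completes row $i$. By (\ref{generic}), taking row spaces is a bijection from the completions onto this open part of $\bigcap S_i$. They are thus isolated points of $\bigcap S_i$.

Isolated points of an intersection of expected dimension zero survive small translations of the $S_i$. Their number is therefore at most $\int\prod\sigma_{k_i}$, which is $K_{(c^r),k}$ by Pieri's rule. Complementing each column of a tableau in $\{1,\dots,n\}$ gives $K_{(c^r),k}=K_{(c^c),m}$.

Finally, a tableau with $r$ rows is determined by how each letter is distributed among the rows. So $K_{(c^r),k}\le\prod\binom{k_i+r-1}{r-1}$. This binomial coefficient is increasing and log-concave in $k_i$, and the mean of the $k_i$ is at most $r$.
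\end{proof}

The next lemma uses the diagram varieties of [Liu, 2010\cite{L10}].

\begin{lemma}\label{LR}
Suppose the missing positions form Young diagrams $\mu^1,\dots,\mu^k$ which lie in pairwise disjoint sets of rows and of columns. Then
$\nu(\Omega)=\langle s_{\mu^1}\cdots s_{\mu^k},\,s_{(c^c)}\rangle$.
\end{lemma}
\begin{proof}
Let $\Gamma_Z\in\Gr(n,2n)$ be the graph of a matrix $Z$, and let $\mathcal Z$ be the closure of $\{\Gamma_Z\mid Z_\Omega=0\}$. Take a generic $G\in\C^{n\times n}$. The completions of $G_\Omega$ are the matrices $G-Z$ with $Z_\Omega=0$ and $\dim(\Gamma_Z\cap\Gamma_G)\ge c$. The last condition defines a generic translate of a Schubert variety of class $\sigma_{(c^c)}$. By Kleiman's theorem \cite{K74}, it meets $\mathcal Z$ transversally and misses the boundary of $\mathcal Z$. Thus $\nu(\Omega)=\int_{\mathcal Z}\sigma_{(c^c)}$.

The matrices supported on a Young diagram $\mu$ form a Schubert cell whose homology class is dual to $\sigma_\mu$. So $\mathcal Z$ is a product of Schubert varieties, embedded by direct sum. Under this embedding $\sigma_\lambda$ pulls back to
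$\sum\langle s_{\lambda^1}\cdots s_{\lambda^k},s_\lambda\rangle\,\sigma_{\lambda^1}\otimes\cdots\otimes\sigma_{\lambda^k}$, which gives the formula.
\end{proof}

\begin{theorem}[Sottile, 1999\cite{S99}]\label{sottile}
If $1\le k_i\le c$ and $\sum k_i=rc$, there are real subspaces $W_i$ of dimensions $c+1-k_i$ such that the varieties $\{U\in\Gr(r,n)\mid U\cap W_i\ne0\}$ meet transversally and only in real points.
\end{theorem}

These results together settle the first part of the question.

\begin{theorem}\label{exact}
$N(n,r)\le f_c$, with equality if and only if $n\ge c^2$. In that case, if $c^2$ diagonal entries are missing, a nonempty open set of real data has $f_c$ real completions.
\end{theorem}
\begin{proof}
The case $c=1$ is one linear equation, so let $c\ge2$. Standardization injects the tableaux counted by $K_{(c^c),m}$ into the standard ones. Hence $N(n,r)\le f_c$ by Lemma~\ref{kostka}. If $n<c^2$, we may reorder the rows so that $m_1\ge2$. The injection then misses the tableaux with $2$ below $1$, and the inequality is strict. If $n\ge c^2$, Lemma~\ref{LR} with $c^2$ single boxes gives $\nu(\Omega)=f_c$.

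For the last claim, apply Theorem~\ref{sottile} with $\dim W_i=2$ for $i\le c^2$ and $\dim W_i=1$ otherwise. Its conclusion is stable under small real perturbations. So we may choose linearly independent vectors, one in each of the planes $W_i$, and make them the first $c^2$ unit vectors by a real change of coordinates. The $W_i$ are now those of Lemma~\ref{kostka} for some real data. For generic real data nearby, the row spaces of the $f_c$ completions lie in $\bigcap S_i$ and are real. Hence the completions are real.
\end{proof}

\begin{example}
A $9\times9$ matrix with missing diagonal and generic known entries has exactly $42$ completions of rank $6$, and no pattern has more, whereas $D(9,6)=41580$. Generic data are regular values of $X\mapsto X_\Omega$. So when all $42$ completions are real, each of them attracts the alternating projection method at a linear rate, by Theorem 2 of \cite{LV17}.
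\end{example}

\subsection{The Case $\sqrt n<c=o(n)$}
Here we apply Lemma~\ref{LR} to many small squares. The difficulty is to make their product fit into the $c\times c$ square with little waste, so we fill that square by thin strips.

\begin{theorem}\label{smallcorank}
If $c^2>n$ and $q=n/c\to\infty$, then $\log N(n,r)\ge(1-o(1))\,c^2\log q$.
\end{theorem}
\begin{proof}
Fix a positive integer $t$ and put
$$
h=\lfloor c/t\rfloor,\qquad a=\lceil 2c/q\rceil\le 3c/q,\qquad k=\lfloor ch/a^2\rfloor.
$$
Then $th\sim c$, $ka^2\sim ch$, $k\le q^2$ and $tka\le n/2$. Let $V_\lambda$ denote the irreducible representations of $GL(h)$, and let $R=(a^a)$. By the hook content formula,
$\dim V_R\ge(\frac{h-a}{2a})^{a^2}=q^{(1-o(1))a^2}$.

We first find a nearly rectangular $\lambda$ of large multiplicity in $V_R^{\otimes k}$. The Casimir operator of $\mathfrak{sl}(h)$ acts on $V_\lambda$ by
$$
\sum_i(\lambda_i-|\lambda|/h)^2+\sum_{i<j}(\lambda_i-\lambda_j),
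$$
which is at most $a^2h$ for $\lambda=R$. On $V_R^{\otimes k}$ its cross terms are traceless, so its mean eigenvalue is at most $ka^2h\le ch^2$. Hence the $\lambda$ with $\sum_i(\lambda_i-|\lambda|/h)^2\le2ch^2$ account for at least half of the dimension. Also,
$$
\sum_{|\lambda|=ka^2}\dim V_\lambda\le\dim\operatorname{Sym}^{ka^2}(\C^h\otimes\C^h)\le4^{ch}.
$$
So one such $\lambda$ has $\langle s_R^k,s_\lambda\rangle\ge q^{(1-o(1))ch}$.

Next we cut off the columns beyond the $c$th. Write $\lambda=\alpha+\beta$ with $\alpha_i=\min(\lambda_i,c)$. Since $|\lambda|/h\le c$, the Cauchy--Schwarz inequality gives $|\beta|\le ch\sqrt{2/t}$. As $s_\lambda$ occurs in $s_\alpha s_\beta$,
$$
\langle s_R^k,s_\lambda\rangle\le\langle s_R^k,s_\alpha s_\beta\rangle
=\sum_{\mu^1,\dots,\mu^k\subset R}\Bigl\langle\prod s_{\mu^i},s_\alpha\Bigr\rangle\Bigl\langle\prod s_{\bar\mu^i},s_\beta\Bigr\rangle,
$$
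where $\bar\mu$ is the complement of $\mu$ in $R$. The sum has at most $4^{ak}\le4^{ch}$ terms.

Call the second factor $\kappa$, and let $f^\beta$ count the standard tableaux of shape $\beta$. Comparing dimensions under restriction and induction of symmetric group representations, as in \cite{PPY19}, gives
$$
\kappa\prod f^{\bar\mu^i}\le f^\beta,\qquad \kappa f^\beta\le k^{|\beta|}\prod f^{\bar\mu^i}.
$$
Thus $\kappa\le k^{|\beta|/2}\le q^{|\beta|}$, and some $F=\prod s_{\mu^i}$ satisfies
$$
\langle F,s_\alpha\rangle\ge q^{(1-\sqrt{2/t}-o(1))ch}.
$$

The rows of $t$ copies of $\alpha$ form a partition which occurs in $s_\alpha^t$ and lies in $(c^c)$. If $\gamma$ is its complement in $(c^c)$, then $\langle F^ts_\gamma,s_{(c^c)}\rangle\ge\langle F,s_\alpha\rangle^t$. The diagrams in $F^ts_\gamma$ need at most $tka+c\le n$ rows and columns. Apply Lemma~\ref{LR}, and then let $t\to\infty$.
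\end{proof}

\section{The Number of Completions When the Corank Is Proportional to $n$}
In this section $\norm{\cdot}$ is the Frobenius norm, $p$ ranges over the $n^2$ positions, and $e_p$ is the matrix unit at $p$. For an operator $\Pi$ on $\C^{n\times n}$ and a set $A$ of positions, $\Pi_A$ is the principal submatrix on $A$. For $X\in\Mr$, let $L$ and $R$ be the orthogonal projections onto the ranges of $X$ and $X^*$. The orthogonal projection onto the tangent space $T=T_{\Mr}(X)$ is
\begin{equation}\label{tangent}
PZ=Z-(I-L)Z(I-R).
\end{equation}

\subsection{A Family of Measures on $\Mr$}
Given weights $w\in\mathbb{R}^{n\times n}$, let $\Lambda$ multiply the entry at $p$ by $e^{w_p/2}$, and write $Y=\Lambda X$. The cone $\Lambda\overline{\Mr}$ has degree $D=D(n,r)$. By Wirtinger's theorem (cf. \cite{GH78}), its volume inside a ball about $0$ is $D$ times that of $\C^d$. Hence $e^{-\norm Y^2}/(\pi^dD)$ is a probability density on it. Let $\mu_w$ be the resulting law of $X$, with expectation $\E_w$. Its density on $\Mr$ is
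\begin{equation}\label{density}
\frac1{\pi^dD}\det\bigl(P\Lambda^2|_T\bigr)\,e^{-\norm{\Lambda X}^2}.
\end{equation}
Let $\Pi=\Pi_w(X)$ be the orthogonal projection onto $\Lambda T$. Its diagonal entries $\ell_p$ lie in $[0,1]$ and add up to $d$. We measure their distance from $\{0,1\}$ by
$$
Q(w)=n^{-2}\,\E_w\sum_p\ell_p(1-\ell_p).
$$
The first lemma reduces our problem to making $Q(w)$ small.

\begin{lemma}\label{entropy}
Divide the rows and the columns into groups of size $a$, and let $w$ be constant on each $a\times a$ block. Then
$$
\log\frac{D(n,r)}{N(n,r)}\le\frac{n^2}{a^2}\log(a^2+1)+2n^2\sqrt{Q(w)+2/a}.
$$
\end{lemma}
\begin{proof}
By the Cauchy--Binet formula, the numbers $\det\Pi_\Omega$ with $|\Omega|=d$ form a probability distribution, under which $p\in\Omega$ has probability $\ell_p$ (cf. \cite{Ly03}). Draw $X$ from $\mu_w$, and then draw a set $\boldsymbol\Omega$ from this distribution. Since $\det\Pi_\Omega$ is the real Jacobian of $Y\mapsto Y_\Omega$ on $\Lambda\Mr$, the area formula gives
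$$
\mathbb{P}(\boldsymbol\Omega=\Omega)\le\frac1{\pi^dD}\int_{\Lambda\Mr}\det\Pi_\Omega\;e^{-\norm{Y_\Omega}^2}=\frac{\nu(\Omega)}D.
$$
So the entropy $H$ of $\boldsymbol\Omega$ is at least $\log(D/N(n,r))$.

To bound $H$ above, first reveal how many elements $\boldsymbol\Omega$ has in each block. Let $\ell_b$ be the mean of $\ell_p$ over a block $b$. We have $\log\binom{a^2}{za^2}\le2a^2\sqrt{z(1-z)}$, and the right side is concave in $z$. Therefore
$$
H\le\frac{n^2}{a^2}\log(a^2+1)+2a^2\sum_b\E_w\sqrt{\ell_b(1-\ell_b)}.
$$

Left and right multiplication by block diagonal unitary matrices preserves $\mu_w$ and each $\ell_b$. So for $p\in b$, the pair $(\ell_p,\ell_b)$ has the law of $(\langle\Pi(uv^*),uv^*\rangle,\ell_b)$, where $u,v$ are independent uniform unit vectors supported on the rows and on the columns of $b$. A Hermitian form between $0$ and $I$ has variance at most $1/a$ on the unit sphere of $\C^a$. Thus, given $X$, the variable $\langle\Pi(uv^*),uv^*\rangle$ has mean $\ell_b$ and variance at most $2/a$. It follows that $\E_w\ell_b(1-\ell_b)\le\E_w\ell_p(1-\ell_p)+2/a$. The Cauchy--Schwarz inequality finishes the proof.
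\end{proof}

The next lemma is classical in substance. The function $\Psi$ is a logarithmic Chow norm as in [Zhang, 1996\cite{Z96}], and (b) is a weak form of the argument in [Moser, 1965\cite{M65}].

\begin{lemma}\label{transport}
\begin{enumerate}
\item[(a)] $\E_w|Y_p|^2=\E_w\ell_p$, and there is a function $\Psi$ with $\Psi(0)=0$ and $\partial\Psi/\partial w_p=\E_w\ell_p$.
\item[(b)] Let $w\ge0$ and $0\le t\le1$, and let $A$ be a set of positions. There is a coupling of $X\sim\mu_w$ and $X'\sim\mu_{w+t1_A}$ with $\E\norm{X-X'}\le\sqrt{|A|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The logarithmic derivative of (\ref{density}) in $w_p$ is $\ell_p-|Y_p|^2$. Its mean is zero, which is the first identity.

Let $\nabla$, $\operatorname{div}$ and $\Delta$ refer to the manifold $\Lambda\Mr$. It is a complex submanifold, so $Y_p$ is harmonic and $\Delta|Y_p|^2=4\ell_p$. It is a cone, so $\nabla\norm Y^2=2Y$. Hence
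$$
\operatorname{div}\bigl(e^{-\norm Y^2}\nabla|Y_p|^2\bigr)=4(\ell_p-|Y_p|^2)\,e^{-\norm Y^2}.
$$
Stokes' theorem holds on analytic varieties with no contribution from the singular locus (cf. \cite{GH78}). So if $F$ is smooth on $\C^{n\times n}$, and $F$ and its gradient grow at most polynomially, then
\begin{equation}\label{derivative}
\frac{\partial}{\partial w_p}\E_wF(X)=-\frac14\,\E_w\langle\nabla F,\nabla|Y_p|^2\rangle.
\end{equation}
For $p'\ne p$ this gives $\partial\,\E_w|Y_{p'}|^2/\partial w_p=-\frac14\E_w\langle\nabla|Y_{p'}|^2,\nabla|Y_p|^2\rangle$. The right side is symmetric in $p$ and $p'$, so $\Psi$ exists.

For nonnegative weights, a $1$-Lipschitz function $F$ of $X$ is also $1$-Lipschitz in $Y$. By (\ref{derivative}) and (a), the derivative of $\E_wF$ in the direction $1_A$ has absolute value at most $\frac12\E_w\norm{Y_A}\le\frac12\sqrt{|A|}$. Now (b) follows from Kantorovich--Rubinstein duality.
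\end{proof}

Closeness of the matrices in (b) implies closeness of their ranges.

\begin{lemma}\label{ranges}
Let $c\ge\delta n$, $0\le w\le s$ and $k\ge2$. If $X\sim\mu_w$ and $X'\in\Mr$ satisfy $\E\norm{X-X'}\le n/\sqrt k$, then
$$
\E\norm{L-L'}^2+\E\norm{R-R'}^2\le Cn/\log k,
$$
where $C$ depends only on $\delta$ and $s$.
\end{lemma}
\begin{proof}
Write $X=USV^*$, where $S$ is $r\times r$ and $U,V$ have orthonormal columns. Let $x_1,\dots,x_r$ be the squared singular values of $S$. Variations of $S$, of $L$ and of $R$ give mutually orthogonal tangent vectors, and each of the last two contributes a factor $|\det S|^{2c}$ to the volume. So under $\mu_0$ the density of $S$ is proportional to $|\det S|^{4c}e^{-\norm S^2}$.

Thus $SS^*$ is a complex Wishart matrix, and $\prod x_i$ is distributed as a product of independent Gamma variables of shapes $2c+1,\dots,2c+r$. Hence
$$
\E_0\prod_i(c/x_i)^c=c^{cr}\prod_{j=1}^r\frac{\Gamma(c+j)}{\Gamma(2c+j)}\le1.
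$$
By (\ref{density}), $\mu_w\le e^{sd}\mu_0$. Jensen's inequality then gives $\E_w\sum\log(c/x_i)\le sd/c$. Also $\E_w\sum\log_+(x_i/c)\le\E_w\norm Y^2/c=d/c$. Adding these, the expected number of $i$ with $x_i<\tau c$ is at most $(s+1)d/(c\log(1/\tau))$, for any $0<\tau<1$.

Let $u_i$ be the left singular vectors of $X$. Since $(I-L')X=(I-L')(X-X')$, we have $\sum x_i\norm{(I-L')u_i}^2\le\norm{X-X'}^2$. Therefore
$$
\tfrac12\norm{L-L'}^2=\sum_i\norm{(I-L')u_i}^2\le\#\{i\mid x_i<\tau c\}+\min\Bigl\{n,\frac{\norm{X-X'}^2}{\tau c}\Bigr\}.
$$
The minimum is at most $\norm{X-X'}/\sqrt{\tau\delta}$. Take expectations with $\tau=k^{-1/2}$. The same proof applies to $R$.
\end{proof}

\subsection{Raising the Weights on Sparse Sets}
Fix $\delta>0$ and integers $\theta\ge1$ and $k\ge2$, and put $J=\theta k$. Let $n\to\infty$ through multiples of $k^J$, with $c\ge\delta n$. Below, $C$ depends only on $\delta$ and $\theta$, whereas $O(\cdot)$ and $o(\cdot)$ may also depend on $k$.

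Give each row or column index $i$ the base $k$ digits of $(i-1)/n$. For $0\le j\le J$, count how many of the first $j$ digits of the row of $p$ agree with the corresponding digits of its column. Let $w^j_p$ be the smaller of this count and $2\theta$. Then $w^j$ is constant on blocks of side $n/k^j$, and $O_j=\{p\mid w^j_p<2\theta\}$ is a union of such blocks.

The key lemma computes the increase of $\Psi$ in one step. It is the same as if each new weight were raised separately, with $X$ held fixed.

\begin{lemma}\label{step}
For $0\le j<J$,
$$
\Bigl|\Psi(w^{j+1})-\Psi(w^j)-\frac1k\,\E_{w^j}\sum_{p\in O_j}\log\bigl(1+(e-1)\ell_p\bigr)\Bigr|\le\frac{Cn^2}{k\sqrt{\log k}}+o(n^2).
$$
\end{lemma}
\begin{proof}
Write $w=w^j$. Let $B$ be the set of positions whose $(j+1)$th digits agree, and let $A=B\cap O_j$. Then $w^{j+1}=w+1_A$ and $|A|\le n^2/k$. Fix $t\in[0,1]$ and couple $X,X'$ as in Lemma~\ref{transport}(b). Put $\Pi=\Pi_w(X)$ and $\Pi'=\Pi_w(X')$, both with the weights $w$, and let $\ell_p$ be the diagonal entries of $\Pi$.

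Write $\Pi'=GG^*$ with $G^*G=I$, and let $G_A$ consist of the rows of $G$ indexed by $A$. Then
\begin{equation}\label{tilt}
\Pi_{w+t1_A}(X')_A=e^tG_A\bigl(I+(e^t-1)G_A^*G_A\bigr)^{-1}G_A^*=g_t(\Pi'_A),
\end{equation}
where $g_t(x)=e^tx/(1+(e^t-1)x)$. We shall replace $\Pi'_A$ here by the diagonal part of $\Pi_A$.

\emph{Step 1: $\Pi_A$ is nearly diagonal.} The law of $X$ is invariant under permutations of rows and of columns within the groups of size $n/k^j$. In the expectations below which involve only $X$ and $B$, we may therefore apply uniformly random such permutations to $B$, independently of $X$.

The indicators $\xi_p=1_B(p)$ then have mean $1/k$. Let the rows of $p$ and $p'$ receive equal digits with probability $1/k+u$, and their columns with probability $1/k+v$. A direct computation gives $\operatorname{Cov}(\xi_p,\xi_{p'})=uv/(k-1)$. Here $u=O(1/n)$ for distinct rows and $v=O(1/n)$ for distinct columns. Hence
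\begin{equation}\label{cov}
\operatorname{Cov}(\xi_p,\xi_{p'})=O(1/n)\ \hbox{ for }p\ne p',\qquad\sum_{p,p'}|\operatorname{Cov}(\xi_p,\xi_{p'})|=O(n^2).
\end{equation}
Since $\norm\Pi^2=d\le n^2$, we obtain
\begin{equation}\label{diagonal}
\E\norm{\Pi_A-\operatorname{diag}\Pi_A}^2\le\frac{n^2}{k^2}+O(n),\qquad
\E\sum_{p\in A}g_t(\ell_p)=\frac1k\,\E\sum_{p\in O_j}g_t(\ell_p).
\end{equation}

\emph{Step 2: $\Pi'_A$ is close to $\Pi_A$.} Put
$$
Z_p=\Lambda^{-1}\Pi e_p\in T,\qquad W_p=\Lambda(I-\Pi)e_p\in T^\perp.
$$
These matrices do not depend on $X'$. We have $\Pi'-\Pi=\Pi'(I-\Pi)-(I-\Pi')\Pi$. Moreover $\Pi'\Lambda^{-1}(I-P')=0$ and $(I-\Pi')\Lambda P'=0$. Thus
$$
(\Pi'-\Pi)e_p=\Pi'\Lambda^{-1}(P'-P)W_p+(I-\Pi')\Lambda(P'-P)Z_p.
$$
By (\ref{tangent}), $\norm{(P'-P)Z}\le\norm{(L-L')Z}+\norm{Z(R-R')}$. So $\norm{\Pi'_A-\Pi_A}^2$ is at most $C$ times the total of four sums, of which a typical one is
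$$
\sum_{p\in B}\norm{(L-L')Z_p}^2=\tr\bigl((L-L')^2(S_0/k+S_1)\bigr).
$$
Here $S_0=\sum_pZ_pZ_p^*$ and $S_1=\sum_p(\xi_p-1/k)Z_pZ_p^*$.

For a unit vector $z$, the number $z^*S_0z$ is the squared Frobenius norm of the linear map $e_p\mapsto z^*Z_p$. This map has rank at most $n$ and operator norm at most $C$, so $S_0\le CnI$. The matrix $S_1$ involves only $X$ and $B$, so $\E\norm{S_1}^2=O(n^2)$ by (\ref{cov}). Since $\norm{(L-L')^2}\le\sqrt n$, the sum has expectation at most
$$
\frac{Cn}k\,\E\norm{L-L'}^2+O(n^{3/2}).
$$
The other three sums, with $W_p$ in place of $Z_p$ or with $R-R'$ acting on the right, are bounded in the same way. Lemma~\ref{ranges} now yields
\begin{equation}\label{close}
\E\norm{\Pi'_A-\Pi_A}^2\le\frac{Cn^2}{k\log k}+O(n^{3/2}).
\end{equation}

\emph{Step 3: integration.} The function $g_t$ is $e$-Lipschitz on $[0,1]$. By the Hoffman--Wielandt inequality,
$$
\Bigl|\tr g_t(\Pi'_A)-\sum_{p\in A}g_t(\ell_p)\Bigr|\le e\sqrt{|A|}\,\norm{\Pi'_A-\operatorname{diag}\Pi_A}.
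$$
By (\ref{diagonal}) and (\ref{close}), the right side has expectation at most $Cn^2/(k\sqrt{\log k})+o(n^2)$, uniformly in $t$. By (\ref{tilt}) and Lemma~\ref{transport}(a), $\E\tr g_t(\Pi'_A)=\frac{d}{dt}\Psi(w+t1_A)$. Integrate over $t$, using the second part of (\ref{diagonal}) and $\int_0^1g_t(x)\,dt=\log(1+(e-1)x)$.
\end{proof}

Computing $\Psi(w^J)$ along two different paths gives the main result of this section.

\begin{theorem}\label{proportional}
For each $\delta>0$ we have $\log N(n,r)=\log D(n,r)-o(n^2)$ as $n\to\infty$, uniformly for $c\ge\delta n$.
\end{theorem}
\begin{proof}
Fix $\theta$ and $k$. By Lemmas~\ref{glue} and \ref{size}(c), we may round $n$ down to a multiple of $k^J$ at a cost of $O(n)$.

At a uniformly random position, the number of agreements among $J$ digits is binomial, with mean $\theta$ and variance at most $\theta$. Hence each $O_j$ omits at most $n^2/\theta$ positions. Integrating $\nabla\Psi$ along the segment from $0$ to $w^J$ gives
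$$
\Psi(w^J)\le\theta d+\sum_p(w^J_p-\theta)_+\le\theta d+\sqrt\theta\,n^2.
$$

The function $\log(1+(e-1)x)-x$ vanishes at $0$ and $1$, and its second derivative is below $-1/3$ between them. So
$$
x+\tfrac16x(1-x)\le\log(1+(e-1)x)\le1\qquad(0\le x\le1).
$$
Summing Lemma~\ref{step} over the $J=\theta k$ steps, and using $\sum_p\ell_p=d$, we get
$$
\Psi(w^J)\ge\theta d+\frac{\theta n^2}6\min_{j<J}Q(w^j)-n^2-\frac{C\theta n^2}{\sqrt{\log k}}-o(n^2).
$$
The two bounds together show that
$$
\min_{j<J}Q(w^j)\le\frac{12}{\sqrt\theta}+\frac{6C}{\sqrt{\log k}}+o(1).
$$
Given $\epsilon>0$, choose $\theta$ and then $k$ so that the right side is below $\epsilon^2$ for large $n$. Apply Lemma~\ref{entropy} to the best $w^j$, with $a=n/k^j$. It gives $0\le\log(D(n,r)/N(n,r))\le2\epsilon n^2+o(n^2)$.
\end{proof}

\section{Sharpness of the Degree Bound}
Only the range $r=o(n)$ still needs a relative error estimate, and Lemma~\ref{glue} supplies it.

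\begin{theorem}\label{main}
If $n\ge c^2$, then $N(n,r)=f_c$. If $n<c^2$, then
$$
\log N(n,r)=(1-o(1))\log D(n,r)\quad\hbox{as } r\to\infty,
$$
uniformly in $n$.
\end{theorem}
\begin{proof}
The first statement is Theorem~\ref{exact}. For the second, it suffices to treat sequences along which $r/n$ has a limit $\rho$. If $\rho=1$, use Theorem~\ref{smallcorank} and Lemma~\ref{size}(a). If $0<\rho<1$, use Theorem~\ref{proportional} and Lemma~\ref{size}(c). If $\rho=0$, fix an integer $K\ge2$. Lemma~\ref{glue} and Theorem~\ref{proportional} give
$$
\log N(n,r)\ge\Bigl\lfloor\frac n{Kr}\Bigr\rfloor\bigl(\log D(Kr,r)-o(r^2)\bigr).
$$
By Lemma~\ref{size}(b), the right side is at least $(1-\epsilon_K-o(1))\log D(n,r)$, where $\epsilon_K\to0$ as $K\to\infty$.
\end{proof}

\begin{corollary}
Along a sequence with $n\to\infty$, we have $N(n,r)=D(n,r)^{1-o(1)}$ if and only if $r\to\infty$ and $n-r\ge n^{1/2-o(1)}$.
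\end{corollary}
\begin{proof}
For constant $r$ the relation fails by Lemmas~\ref{kostka} and \ref{size}(b), because $\binom{2r-1}r<4^r$. For $c^2\le n$, Theorem~\ref{exact} and Lemma~\ref{size}(a) give
$$
\frac{\log N(n,r)}{\log D(n,r)}=\frac{\log c+O(1)}{\log(n/c)+O(1)},
$$
which tends to $1$ exactly when $\log c/\log n\to1/2$. Theorem~\ref{main} covers the remaining case.
\end{proof}

\section{Remarks on Extremal Patterns}
For fixed $r$, Lemmas~\ref{glue} and \ref{kostka} show that $N(n,r)^{1/n}$ has a limit, which is at most $\binom{2r-1}r$. By Theorem~\ref{main} this limit is $4^{(1-o(1))r}$ for large $r$. We have not determined it for any $r\ge2$. For $r=2$ our bound is $3$, where the degree gives $16$.

Our lower bounds use exactly $d$ known entries. The setting of \cite{LV17} has $|\Omega|>d$. All our upper bounds hold there, but the maximum over those patterns alone may be smaller.

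Finally, the proof of Theorem~\ref{proportional} does not name a pattern, and it counts complex solutions. We leave open whether a uniformly random pattern has $D(n,r)\,e^{-o(n^2)}$ completions, and whether that many completions can be real.

\end{document}
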